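\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The strict preferences for which every chess-like game
has a subgame perfect equilibrium in pure stationary strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A chess-like game is a finite $n$-person positional game with perfect
information and no positions of chance, in which all infinite plays form one
outcome $c$. We characterize the profiles of strict preferences for which every
such game has a subgame perfect Nash equilibrium in pure stationary strategies.
There are exactly two obstructions, which we call ladders and twists. Both are
walks in a digraph on the pairs of outcomes and can be found in polynomial time.
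\begin{itemize}
\item[(i)] If neither is present, such an equilibrium exists on every finite
digraph. For a fixed number of outcomes it can be computed in polynomial time.
\item[(ii)] If one is present, such an equilibrium is missing already in a game
on a single directed cycle with exits.
\item[(iii)] For each fixed profile with a twist, deciding its existence is
NP-complete.
\end{itemize}
When $c$ is the worst outcome for every player there are no ladders, so (i) and
(iii) form a dichotomy. For pure history dependent strategies, ladders are the
only obstruction. For equilibria from one fixed initial position our condition
is sufficient but not necessary.
\end{abstract}

\section{Introduction}
\label{s-intro}

In this paper we determine for which strict preferences acyclicity can be
dropped from the theorem of Kuhn \cite{Kuh53} and Gale \cite{Gal53}. By that
theorem, a finite acyclic game with perfect information has a subgame perfect
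Nash equilibrium in pure stationary strategies. In the presence of directed
cycles (dicycles), the conclusion survives for two players with opposite
preferences \cite{Kal28,Was90} and fails for several other profiles
\cite{AGH10,BEGM12}. Gurvich and Oudalov \cite{GO14} showed that even an
equilibrium from one fixed initial position may be missing.

The three games without subgame perfect equilibria that are surveyed in
\cite[Section 4.1]{GO14} are all played on a single dicycle with exits. We prove
that this is no accident: preferences that guarantee such an equilibrium on
these digraphs guarantee one on every finite digraph. We also describe these
preferences explicitly.

\smallskip

Let $I=\{1,\ldots,n\}$ be the set of {\em players} and
$A=\{a_1,\ldots,a_p;c\}$ the set of {\em outcomes}. A {\em profile} $o$ assigns
to each player $i$ a strict linear order $<_i$ on $A$, where $x<_i y$ means that
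$i$ prefers $y$. We write $\max_i$ for the maximum in this order. Player $i$
{\em likes} an outcome $a\ne c$ if $c<_i a$ and {\em dislikes} it if $a<_i c$.
Much of the literature concerns the following special case.
\begin{itemize}
\item[(C)] Every player likes every outcome $a\neq c$.
\end{itemize}
We assume (C) only where we say so.

A {\em chess-like game over $o$}, or just a game, is a finite digraph $(V,E)$ of
{\em positions} and {\em moves}. A position with no moves is a {\em terminal}
and is labeled by an outcome. Every other position $v$ has an {\em owner}
$i(v)\in I$. A play that ends in a terminal results in its label, and an
infinite play results in $c$.

We let several terminals have the same label, we allow the label $c$, and we
assume that there are no loops. These conventions do not change the usual model:
terminals with equal labels can be merged, a terminal labeled $c$ is a position
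whose only move is a loop, and a loop can be subdivided.

A {\em situation} chooses one move in each non-terminal position; it is a
collection of {\em pure stationary strategies}, one for each player. It is a
{\em Nash equilibrium} (NE) from $v$ if no player can get a better outcome of
the play from $v$ by changing only his own moves. It is a {\em subgame perfect},
or {\em uniform}, NE (UNE) if it is a NE from every position.

A {\em cycle game} consists of a dicycle of length at least two and, for each of
its positions, one more move, the {\em exit}, which leads to a terminal. The
owners and the labels are arbitrary.

\begin{remark}
Represent the preferences by payoffs and let chance choose the initial position,
giving each position a positive probability. The NE of this game in pure
stationary strategies are exactly the UNE of the original one \cite{BEGM12}. So
we also characterize Nash-solvability with a random initial position.
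\end{remark}

\section{The main theorem}
\label{s-main}

The {\em pair digraph} $D$ of a profile has as its vertices the ordered pairs of
distinct outcomes. Whenever $x<_i z<_i y$ for some player $i$, it has the arcs
\[
(x,y)\to(z,y)\qquad\mbox{and}\qquad (y,x)\to(y,z).
\]
Thus a player may replace the entry that is worse for him by an outcome that he
ranks between the two. Reversing all pairs is an automorphism of $D$.

We write $x\to_a z$ if $x<_i z<_i a$ for some $i$. For $a\ne c$, let $L(a)$ be
the set of outcomes that can be reached from $c$ by zero or more steps $\to_a$.
Note that $c\in L(a)$ and $a\notin L(a)$.

\begin{itemize}
\item A profile has a {\em ladder} if $b<_k a<_k c$ for some player $k$, some
$a\ne c$, and some $b\in L(a)$.
\item A profile has a {\em twist} if $D$ contains a directed walk from $(x,y)$
to $(y,x)$, where $c\le_i x<_i y$ for some player $i$.
\end{itemize}

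\begin{theorem}
\label{t-main}
For a profile $o$ of strict preferences the following are equivalent:
\begin{itemize}
\item[(i)] every chess-like game over $o$ has a UNE;
\item[(ii)] every cycle game over $o$ has a UNE;
\item[(iii)] $o$ has no ladder and no twist.
\end{itemize}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is trivial. We prove (ii)$\Rightarrow$(iii)
in Section \ref{s-examples} and (iii)$\Rightarrow$(i), which is the main part,
in Section \ref{s-proof}. The next two theorems are proved in Section
\ref{s-more}.

\begin{theorem}
\label{t-complexity}
Condition (iii) can be tested in time polynomial in $n$ and $p$. If it holds, a
UNE can be found in time $(p+1)!$ times a polynomial in the size of the game and
the profile. If a fixed profile $o$ has a twist, then it is NP-complete to decide
whether a given game over $o$ has a UNE.
\end{theorem}

Under (C) there are no ladders. Hence, for each fixed profile satisfying (C),
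either a UNE always exists and can be found in polynomial time, or its existence
is NP-complete.

A pure {\em history dependent} strategy chooses a move as a function of the whole
walk played so far. A collection of such strategies is a {\em subgame perfect
equilibrium} if it induces a NE after every finite walk. A UNE is a special
case, since a player who can improve against stationary strategies can do so by
a stationary one.

\begin{theorem}
\label{t-memory}
Every chess-like game over a profile $o$ of strict preferences has a subgame
perfect equilibrium in pure history dependent strategies if and only if $o$ has
no ladder. In this case finite memory suffices.
\end{theorem}

Let us locate the obstructions in the examples listed in \cite{GO14}. The profile
$a_2<_1a_1<_1c$, $c<_2a_2<_2a_1$ is a ladder with one step. The four-person game
of \cite{GO14} contains the ladder $c<_4a_4<_4a_1$, $a_4<_3a_1<_3c$. The other
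two examples satisfy (C). The three-person one is the {\em Condorcet cycle}
$a_3<_1a_1<_1a_2$, $a_1<_2a_2<_2a_3$, $a_2<_3a_3<_3a_1$, with the twist
\begin{equation}
\label{e-cond}
(a_3,a_2)\to(a_1,a_2)\to(a_1,a_3)\to(a_2,a_3).
\end{equation}
The two-person one, with six terminals, has the twist
\[
(a_3,a_2)\to(a_1,a_2)\to(a_6,a_2)\to(a_6,a_5)\to(a_6,a_4)\to(a_6,a_3)\to(a_2,a_3).
\]

The criterion is easy to apply to standard domains of preferences. Preferences
over $T=A\setminus\{c\}$ are {\em single-dipped} if $T$ can be placed on a line
so that no player prefers a point both to some point on its left and to some
point on its right. They are {\em group-separable} \cite{Ina64} if every subset
of $T$ with at least two elements splits into two nonempty parts such that each
player ranks one part entirely above the other.

\begin{corollary}
Assume (C). If the preferences over $T$ are single-dipped or group-separable,
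then every game over $o$ has a UNE. If $p=3$, then every game over $o$ has a UNE
if and only if no three players form a Condorcet cycle.
\end{corollary}

\begin{proof}
No arc of $D$ introduces $c$, so a twist involves only outcomes of $T$. For
single-dipped preferences the arcs preserve the left-to-right order of the two
entries, and there is no twist.

In the group-separable case, extend a twist by its mirror image to a closed walk
and split the set of all its entries. Consecutive pairs share an entry, so some
pair meets both parts. A pair inside one part is followed only by pairs inside
that part, so all pairs meet both parts. Then the first entry never changes its
part, and the pair cannot be reversed.

For $p=3$, an arc is a transposition of the triple (first entry, second entry,
missing outcome), so a twist has odd length. Along an arc, the missing outcome
changes from the middle one to the worst one of some player. A closed walk of odd
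length in a loopless digraph on three vertices contains a directed triangle, which
here is a Condorcet cycle. The converse is (\ref{e-cond}).
\end{proof}

In contrast, single-peaked preferences on the line $1,2,3,4$ admit the twist
$(1,2)\to(4,2)\to(4,3)\to(2,3)\to(2,1)$. Its arcs come from the orders $2341$,
$4321$, $3241$, $2134$, each written from best to worst.

\section{Solutions and traps}
\label{s-traps}

For a mapping $f:V\to A$ and a non-terminal $v$, put
\[
\Phi f(v)={\max}_{i(v)}\{f(w) : (v,w)\in E\}.
\]
We call $f(v)$ the {\em value} of $v$. The mapping $f$ is {\em consistent at $v$}
if $f(v)=\Phi f(v)$, and {\em consistent} if this holds at all non-terminals. It
is a {\em valuation} if the value of each terminal is its label.

On an acyclic digraph, backward induction finds the unique consistent valuation.
On a dicycle, a value may support itself without being the result of a play. For
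$a\ne c$, an {\em $a$-trap} of $f$ is a nonempty set $X$ of non-terminals of value
$a$ such that, for every $v\in X$,
\begin{itemize}
\item $v$ has a successor in $X$, and
\item if $i(v)$ likes $a$, then all successors of $v$ of value $a$ are in $X$.
\end{itemize}
Every trap contains a dicycle. A {\em solution} is a consistent valuation without
traps.

\begin{lemma}
\label{l-sol}
(a) The outcomes of a UNE, from all initial positions, form a consistent valuation.

(b) Every solution is obtained in this way from a UNE.
\end{lemma}

\begin{proof}
(a) The outcome from $v$ equals the outcome from its chosen successor. If the
outcome from another successor $w$ is better for $i(v)$, then the play from $w$
avoids $v$, and $i(v)$ improves by moving to $w$.

(b) Let $f$ be a solution. In each position of value $c$ choose a move to a
position of value $c$. For $a\ne c$, start with the set $X$ of all non-terminals
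of value $a$. While $X$ is nonempty it is not a trap. So some $v\in X$ either has
no successor in $X$, or has a successor of value $a$ outside $X$ and an owner who
likes $a$. In both cases $v$ has a move to a position of value $a$ outside $X$.
Choose this move and remove $v$ from $X$.

Consider a move between two positions of value $a$. If it is chosen, or if it is
made by a player who dislikes $a$, then it leads to a terminal or to a position
removed earlier. In particular, the chosen play from any $v$ results in $f(v)$.

Let player $i$ deviate. By consistency, the values along the new play from $v$
do not increase in $<_i$. So a finite play brings him no gain. On an infinite play
the values are eventually equal to some $b\le_i f(v)$. By the previous paragraph,
$i$ cannot dislike $b$. Hence $c\le_i b\le_i f(v)$, and again there is no gain.
\end{proof}

If $o$ has no ladder, the definitions give the following facts.
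\begin{itemize}
\item[(L1)] If $k$ dislikes $a$ and $b\in L(a)$, then $a<_k b$.
\item[(L2)] If $c\le_i b<_i a$, then $b\in L(a)$.
\item[(L3)] The relations $c<_i x<_i y$ and $x<_k y<_k c$ cannot both hold.
\end{itemize}

Let $X$ be an $a$-trap of a consistent valuation $f$ of a game $\Gamma$, and let
$Q\subseteq L(a)$ be closed under the steps $\to_a$. We define a game
$\Gamma[X,Q]$ whose non-terminals are the positions of $X$, with the same owners
and the same moves between them. A move $(v,w)$ that leaves $X$ becomes a move to
a terminal labeled $f(w)$ if $f(w)\in Q$, and is {\em omitted} otherwise. This game
does not use the outcome $a$. By Lemma \ref{l-sol}(b), its solutions take values in
$Q\cup\{c\}$.

\begin{lemma}
\label{l-exit}
If $o$ has no ladder, then $f(w)<_{i(v)}q$ for every omitted move $(v,w)$ and
every $q\in Q$.
\end{lemma}

\begin{proof}
Let $i=i(v)$. By consistency, $f(w)\le_i a$. If $f(w)=a$, then $i$ dislikes $a$,
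because $X$ is a trap, and (L1) applies. If $f(w)<_i a$, then $q\le_i f(w)$ would
imply $f(w)\in Q$.
\end{proof}

\section{The two families of examples}
\label{s-examples}

\begin{proposition}
\label{p-ladder}
If $o$ has a ladder, then some cycle game over $o$ has no subgame perfect
equilibrium, even in pure history dependent strategies.
\end{proposition}

\begin{proof}
A ladder consists of outcomes $c=b_0,b_1,\ldots,b_m,b_{m+1}=a$, where $m\ge1$,
and players $i_1,\ldots,i_m,i_{m+1}=k$ such that
\[
b_{j-1}<_{i_j}b_j<_{i_j}a\quad(1\le j\le m),\qquad b_m<_k a<_k c.
\]
For $1\le j\le m+1$, let $i_j$ own a position $v_j$ with the exit $b_j$ and a move
to $v_{j-1}$, where $v_0=v_{m+1}$.

Suppose that there is an equilibrium. Let $x_t$ be its outcome after the history
that starts in $v_{m+1}$ and makes $t$ moves along the dicycle. If this history
ends in $v_j$, then $x_t=\max_{i_j}(b_j,x_{t+1})$. An exit is prescribed for
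infinitely many $t$; otherwise $x_t=c$ for all large $t$, although $c<_{i_1}b_1$.

Going backward from a late exit $b_j$, we meet the values
$b_j,b_{j+1},\ldots,b_{m+1}=a$, and after that only $a$. Therefore $x_t=a$ for all
$t$, and exits are prescribed only in $v_{m+1}$. But then player $k$ gets $c$ by
never exiting, and he prefers $c$ to $a$.
\end{proof}

\begin{proposition}
\label{p-twist}
If $o$ has a twist, then some cycle game over $o$ has no UNE.
\end{proposition}

\begin{proof}
Let $(x,y)=P_1\to P_2\to\cdots\to P_m=(y,x)$, where $c\le_i x<_i y$. For $j\ge2$,
let the arc entering $P_j$ introduce the outcome $b_j$ by means of player $i_j$.
Put $b_1=x$ and $i_1=i$, and let $\varphi_j(z)=\max_{i_j}(z,b_j)$. Then
$\varphi_1$ fixes $x$ and $y$, and for $j\ge2$ the mapping $\varphi_j$ takes
$P_{j-1}$ to $P_j$ entrywise. So $\varphi=\varphi_m\circ\cdots\circ\varphi_1$
exchanges $x$ and $y$.

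An {\em inverter} with {\em input} $v_0$ and {\em output} $v_m$ consists of
positions $v_1,\ldots,v_m$, where $i_j$ owns $v_j$ and chooses between the exit
$b_j$ and $v_{j-1}$. Since $b_j$ is an entry of $P_j$, every consistent valuation
satisfies
\begin{equation}
\label{e-inv}
f(v_m)=\varphi(f(v_0)),\quad\mbox{and}\quad
f(v_m)\in\{x,y\}\ \mbox{ if $f(v_j)=b_j$ for some $j\ge 1$}.
\end{equation}

Identify $v_0$ with $v_m$, and suppose that $f$ comes from a UNE. Then
$f(v_j)=b_j$ for some $j$. This is clear if an exit is chosen. Otherwise all
$v_j$ have the value $c$; consistency at $v_1$ gives $x\le_i c$, so $x=c$ and
$f(v_1)=b_1$. By (\ref{e-inv}), $f(v_m)$ is a fixed point of $\varphi$ in
$\{x,y\}$, a contradiction.
\end{proof}

\section{Existence of equilibria}
\label{s-proof}

Throughout this section $o$ has no ladder and no twist. Its restriction to any
subset of $A$ that contains $c$ has the same property. By Lemma \ref{l-sol}, the
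following statement completes the proof of Theorem \ref{t-main}.

\begin{proposition}
\label{p-exist}
Every game over $o$ has a solution.
\end{proposition}

The proof is by induction on $|A|$. Apart from one simple case, we find a partial
order on $A$ in which the choices of all players are monotone. We lower one
outcome in this order, solve the resulting game by induction, and restore the
outcome. Then we raise values until a solution is reached. The difficulty is that
traps appear on the way, and they too must be removed by raising values.

\subsection{A common order}

Let $\prec$ be a strict partial order on $A$. We call it {\em monotone} if
\[
x\preceq x'\ \Longrightarrow\ {\max}_i(x,z)\preceq{\max}_i(x',z)
\qquad\mbox{for all } i\in I \mbox{ and } z\in A .
\]
We shall mostly use the following consequence:
\begin{equation}
\label{e-rule}
\mbox{if } x<_i z<_i y,\ \mbox{ then }\ x\prec y\Rightarrow z\prec y
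\ \mbox{ and }\ y\prec x\Rightarrow y\prec z .
\end{equation}
An outcome $a$ is {\em critical} for $\prec$ if $u\prec a$ and $u<_k a<_k c$ for
some outcome $u$ and some player $k$.

\begin{lemma}
\label{l-order}
If $|A|\ge2$, then at least one of the following holds.
\begin{itemize}
\item[(a)] Some $M\subseteq A\setminus\{c\}$ with $|M|\ge2$ is an interval of every
order $<_i$, and all players dislike all its elements.
\item[(b)] There is a monotone order $\prec$ such that
\begin{itemize}
\item[(b1)] $b'\prec b$ for some $b'$ and some $b\ne c$;
\item[(b2)] every critical outcome $a$ with $a\not\prec c$ is incomparable with
$c$ and is liked by some player.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (a) fails. Let $R$ be a strongly connected component of $D$ that no
arc leaves. The set $R^{-1}$ of the reversed pairs is such a component too. Let
$M$ be the set of entries of the pairs of $R$. Viewed as edges, these pairs form a
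connected graph on $M$. If $z\notin M$ were between two elements of $M$ in some
order $<_i$, it would be between the entries of a pair of $R$, and an arc would
leave $R$. So $M$ is an interval of every $<_i$.

\smallskip
{\em Step 1. As a binary relation on $A$, $R$ has no cycle.}
Take a shortest cycle and suppose that its length is at least three. Fix a player
$i$, let $y$ be his best outcome on the cycle, and let $(x,y),(y,z)$ be pairs of
the cycle. If $x<_i z$, then $(z,y)\in R$. If $z<_i x$, then $(y,x)\in R$. So the
shortest cycle has length two, and hence $R=R^{-1}$.

Now every pair of $R$ has a walk to its reverse. As there is no twist, the worse
entry of every pair of $R$ is worse than $c$, for every player. Thus no arc of $R$
replaces $c$. A walk from $(c,x)$ to $(x,c)$ would have to replace it, so
$c\notin M$. The interval $M$ therefore lies below $c$ in every order, which is
(a), a contradiction.

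\smallskip
{\em Step 2. The transitive closure $\prec$ of $R$ is a monotone order.}
It is an order by Step 1. For $(x,x')\in R$, the pair
$(\max_i(x,z),\max_i(x',z))$ has equal entries, or equals $(x,x')$, or is the head
of an arc from $(x,x')$. This gives monotonicity.

If $a$ is critical, then $u$ can be chosen with $(u,a)\in R$. Indeed, take a chain
of pairs of $R$ from $u$ to $a$. Let $u'$ be its last element with $u'<_k a$, and
let $w$ be the next one. If $w\neq a$, then $u'<_k a<_k w$, so $a\prec w$ by
(\ref{e-rule}), although $w\prec a$.

\smallskip
{\em Step 3. A critical outcome incomparable with $c$ is liked by some player.}
Call $y\neq c$ {\em remote} if it is incomparable with $c$ and disliked by all
players. Suppose that $y$ is remote, $x$ is comparable with $y$, and $x<_j y$ for
some $j$. Then $x$ is remote. Indeed, $x<_j y<_j c$, so $x\ne c$, and $x$ is
incomparable with $c$ by (\ref{e-rule}). If a player $l$ liked $x$, then
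$y<_l c<_l x$, and (\ref{e-rule}) would make $x$ comparable with $c$.

Thus, if a critical $a$ is remote, both entries of the pair $(u,a)\in R$ are
remote. For the same reason, an arc of $R$ that ends in a pair of remote outcomes
starts in such a pair. By strong connectivity all of $M$ is remote, which gives (a).

\smallskip
{\em Step 4. If $c\prec a$ for a critical $a$, then no player dislikes an outcome
$a'\prec c$.}
Let $(u,a)\in R$ and $u<_k a<_k c$. Let $F$ be the set of outcomes from which $u$
can be reached by zero or more steps $\to_a$. As there is no ladder,
$F\cap L(a)=\emptyset$. We first show that
\begin{equation}
\label{e-far}
q\not\prec b\qquad\mbox{for all } q\in F \mbox{ and } b\in L(a).
\end{equation}
Let $q=q_0\to_a\cdots\to_a q_m=u$, where the step to $q_t$ is made by player
$j_t$. Apply the mappings $\max_{j_t}(\cdot,q_t)$ in turn, and then
$\max_k(\cdot,a)$. They take $q$ to $a$. They fix $b$, since $b<_{j_t}q_t$ would put
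$q_t$ in $L(a)$, and since $a<_k b$ by (L1). So $q\prec b$ would give $a\prec b$.
But $c\prec a$ and (\ref{e-rule}) give $b\prec a$ for all $b\in L(a)$. This proves
(\ref{e-far}).

The pairs $(q,a)\in R$ with $q\in F$ form a nonempty set. It is not all of $R$,
because $c\in M$ and $c\notin F$. So some arc of $R$ enters this set from outside.
By the definition of $F$, this arc does not replace the first entry. Hence it is
\[
(q,z)\to(q,a),\qquad\mbox{where } q\in F,\quad q\prec z,\quad z<_i a<_i q
\]
for some player $i$. By (\ref{e-far}), $z\notin L(a)$, so $z<_i c$ by (L2). If
$c<_i q$, then (\ref{e-rule}) gives $q\prec c$, contrary to (\ref{e-far}). Hence
$a<_i q<_i c$. Now $c\prec a$ and (\ref{e-rule}) give $c\prec q$.

Suppose that a player $l$ dislikes some $a'\prec c$. Then $l$ likes every
$y\succ c$. Indeed, by (\ref{e-rule}), $a'<_l y<_l c$ would give $y\prec c$, and
$y<_l a'<_l c$ would give $c\prec a'$. So $l$ likes both $a$ and $q$. Since
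$q\notin L(a)$, (L2) gives $c<_l a<_l q$. Together with $a<_i q<_i c$, this
contradicts (L3).

\smallskip
{\em Step 5. Either $\prec$ or its reverse satisfies (b).}
Steps 2--4 apply to $R^{-1}$ as well. If $\prec$ violates (b1), all its relations
have the form $x\prec c$. Then the reverse order satisfies (b1) and has no
critical outcomes.

If $\prec$ violates (b2), then by Step 3 some critical $a$ satisfies $c\prec a$.
A critical outcome is disliked by someone. So, by Step 4, no $a'\prec c$ is
critical for the reverse order. By Step 3 that order satisfies (b2). It also
satisfies (b1), since it puts $a$ below the outcome $u\ne c$.
\end{proof}

\subsection{Safe valuations}

In this subsection we fix an order $\prec$ as in Lemma \ref{l-order}(b).

\begin{lemma}
\label{l-Z}
For every $a\ne c$ with $a\not\prec c$ there is a set $Z(a)\subseteq A$ that
contains $a$ and has the following properties.
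\begin{itemize}
\item[(Z1)] If $z\in Z(a)$ and $z\prec w$, then $w\in Z(a)$.
\item[(Z2)] If $i$ likes $a$, $z\in Z(a)$, and $z<_i a$, then $a\prec z$.
\item[(Z3)] If $k$ dislikes $a$ and $x\preceq a$, then $x\in Z(a)$ if and only if
$x\le_k a$.
\item[(Z4)] The outcomes $x\preceq a$ of $Z(a)$ differ from $c$ and are liked by
the same players as $a$. All players who dislike $a$ order them in the same way.
\end{itemize}
\end{lemma}

\begin{proof}
If $a$ is not critical, take $Z(a)=\{z: a\preceq z\}$; all four properties are
immediate. Let $a$ be critical. By (b2), it is incomparable with $c$, some players
like it, and some dislike it. Put $Z(a)=W\cup\{z:a\preceq z\}$, where
\[
W=\{z:\ a<_i z \mbox{ for all $i$ who like $a$},\ \
z<_k a \mbox{ for all $k$ who dislike $a$}\}.
\]
Property (Z2) is clear. For (Z4), note that the outcomes in question lie in
$W\cup\{a\}$. By (L3), each player who dislikes $a$ orders this set oppositely to
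any player who likes $a$.

(Z1) It suffices to show that $z\in W$, $z\prec w$, and $a\not\preceq w$ imply
$w\in W$. Let $k$ dislike $a$. Then $w<_k a$, since $z<_k a<_k w$ would give
$a\prec w$. In particular, $w\notin L(a)$ by (L1). Let $i$ like $a$, and suppose
that $w<_i a$. By (L2), $w<_i c<_i z$, so $z\prec c$ by (\ref{e-rule}). Then
$z<_k a<_k c$ gives $a\prec c$, a contradiction.

(Z3) It suffices to show that $x\in W$ whenever $x\prec a$ and $x<_k a<_k c$. By
(L1), $x\notin L(a)$. If $i$ likes $a$ and $x<_i a$, then $x<_i c<_i a$ by (L2),
and so $c\prec a$, a contradiction. Hence $a<_i x$ for all $i$ who like $a$.
Suppose that $l$ dislikes $a$ and $a<_l x$. By (L3), $a<_l c<_l x$, so $x\prec c$
by (\ref{e-rule}). Then $x<_k a<_k c$ gives $a\prec c$, a contradiction.
\end{proof}

Let $f:V\to A$, $a\ne c$, and $a\not\prec c$. A set $X$ of non-terminals is an
{\em $a$-cage} of $f$ if, for every $v\in X$,
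\begin{itemize}
\item[(K1)] $f(v)\preceq a$, and $v$ has a successor in $X$;
\item[(K2)] if $w\notin X$ is a successor of $v$ with $f(w)\in Z(a)$, then $i(v)$
dislikes $a$ and $f(w)\le_{i(v)}a$.
\end{itemize}
We call $f$ {\em safe} if, for every such $a$, no position of an $a$-cage has its
value in $Z(a)$. Safety will exclude the traps that cannot be raised. We write
$f\preceq g$ if $f(v)\preceq g(v)$ for all $v$. By monotonicity this implies
$\Phi f\preceq\Phi g$.

\begin{lemma}
\label{l-cage}
Let $X$ be an $a$-cage of a mapping $g:V\to A$.

(a) If $f\preceq g$, then $X$ is an $a$-cage of $f$.

(b) Let $g$ be consistent at all positions of a set $Y$ that contains no trap of
$g$. If $g$ takes no value from $Z(a)$ on $X\setminus Y$, then it takes none on $X$.
\end{lemma}

\begin{proof}
(a) Condition (K1) is clear. Let $(v,w)$ leave $X$, with $f(w)\in Z(a)$. By (Z1),
$g(w)\in Z(a)$, so $k=i(v)$ dislikes $a$ and $g(w)\le_k a$. If $a<_k f(w)$, then
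\[
f(w)={\max}_k(f(w),a)\preceq{\max}_k(g(w),a)=a,
\]
which contradicts (Z3).

(b) Suppose that $S=\{v\in X: g(v)\in Z(a)\}$ is nonempty. It is contained in $Y$,
and (Z4) applies to its values. Let $u$ be the worst of these values for the
players who dislike $a$, or any of them if there are no such players. Let $S_u$ be
the set of positions of $S$ of value $u$, and take $v\in S_u$.

If $i(v)$ likes $a$, then $v$ has a successor of value $u$ by consistency. By (K2),
all such successors are in $X$, and hence in $S_u$.

If $k=i(v)$ dislikes $a$, take a successor $w\in X$. Then $g(w)\preceq a$ and
$g(w)\le_k u\le_k a$. By (Z3), $w\in S$, and by the choice of $u$, $w\in S_u$.

As $u$ and $a$ are liked by the same players, $S_u$ is a $u$-trap inside $Y$, a
contradiction.
\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Proposition \ref{p-exist}]
If $A=\{c\}$, the constant valuation is a solution. Let $|A|\ge2$, let $\Gamma$ be
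a game over $o$, and apply Lemma \ref{l-order}.

\smallskip
{\em Case (a).} Replace all labels from $M$ by one $e\in M$, and let $f'$ be a
solution of this game with fewer outcomes. The non-terminals of value $e$ induce an
acyclic subgraph: nobody likes $e$, so a dicycle there would be a trap. Restore the
labels. Define $f$ on this subgraph by backward induction, using only the moves to
positions $w$ with $f'(w)=e$, and put $f=f'$ on the other non-terminals.

Since $M$ is an interval of every order, $f$ is consistent. A trap of $f$ with a
value outside $M$ would be a trap of $f'$. One with a value in $M$ would give a
dicycle in the acyclic subgraph. So $f$ is a solution.

\smallskip
{\em Case (b).} Call a valuation $f$ {\em admissible} if it is safe and
$f(v)\preceq\Phi f(v)$ for all non-terminals $v$.

First we find one. Take $b'\prec b\ne c$, replace the label $b$ by $b'$, and let
$f'$ be a solution of this game over $A\setminus\{b\}$. Let $f$ equal $f'$ on the
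non-terminals and the original labels on the terminals. Then $f'\preceq f$, so
$f(v)=\Phi f'(v)\preceq\Phi f(v)$. By Lemma \ref{l-cage}(a), a cage of $f$ is a cage
of $f'$. Lemma \ref{l-cage}(b), applied to $f'$ with $Y$ the set of all
non-terminals, shows that $f$ is safe.

Call a valuation $g$ a {\em raise} of $f$ on a nonempty set $Y$ of non-terminals if
\begin{itemize}
\item $g=f$ outside $Y$, and $f(v)\prec g(v)$ for all $v\in Y$;
\item $g$ is consistent at all positions of $Y$, and $Y$ contains no trap of $g$.
\end{itemize}
A raise $g$ of an admissible $f$ is admissible. Indeed, for a non-terminal
$v\notin Y$ we have $g(v)=f(v)\preceq\Phi f(v)\preceq\Phi g(v)$. An $a$-cage $X$ of
$g$ is an $a$-cage of $f$, so $g$ avoids $Z(a)$ on $X\setminus Y$. By Lemma
\ref{l-cage}(b) it avoids $Z(a)$ on $X$.

Values cannot be raised forever. So it remains to show that {\em an admissible $f$
that is not a solution has a raise.} If $f$ is not consistent at $v$, replace $f(v)$
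by $\Phi f(v)$. As there are no loops, this is a raise on $\{v\}$.

Let $f$ be consistent, and let $X$ be an $a$-trap. The set
\[
Q=\{z\in L(a): a\prec z\}
\]
is closed under $\to_a$ by (\ref{e-rule}). By induction, $\Gamma[X,Q]$ has a
solution $g$, with values in $Q\cup\{c\}$. We claim that all its values are in $Q$.

If $a\prec c$, then $c\in Q$ and the claim holds. Let $a\not\prec c$, and put
$X_c=\{v\in X:g(v)=c\}$. We show that $X_c$ is an $a$-cage of $f$. No terminal of
$\Gamma[X,Q]$ is labeled $c$, so (K1) follows from the consistency of $g$. For an
owner who dislikes $a$, (K2) follows from the consistency of $f$.

Let the owner $i$ of $v\in X_c$ like $a$, and suppose that $w\notin X_c$ is a
successor of $v$ with $f(w)\in Z(a)$. Every $z\succ a$ satisfies $c<_i z$, since
otherwise $a\prec c$ by (\ref{e-rule}). If $w\in X$, then $g(w)\in Q$, so
$c<_i g(w)$. If $w\notin X$, then $f(w)<_i a$, because $X$ is a trap. By (Z2),
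$a\prec f(w)$, so $c<_i f(w)$, and $f(w)\in Q$ by (L2). In both cases $v$ has a move
in $\Gamma[X,Q]$ to a value that $i$ prefers to $c$, contrary to $g(v)=c$. So there
is no such $w$, and (K2) holds.

Thus $X_c$ is an $a$-cage on which $f$ equals $a\in Z(a)$. Since $f$ is safe, $X_c$
is empty. This proves the claim.

Extend $g$ from $X$ to $V$ by the values of $f$. By the claim, $f\prec g$ on $X$. By
Lemma \ref{l-exit}, every omitted move $(v,w)$ leads to a value that is strictly
worse for $i(v)$ than $g(v)$. Hence $g$ is consistent on $X$ in $\Gamma$, and $X$
contains no trap of $g$. So $g$ is a raise on $X$.
\end{proof}

The condition is needed only for the players who move on dicycles, and only in one
component at a time.

\begin{corollary}
\label{c-local}
Consider a game over an arbitrary strict profile. For each strongly connected
component $K$ that contains a dicycle, restrict the profile to the owners of the
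positions of $K$, and to $c$ and the labels reachable from $K$. If none of these
restrictions has a ladder or a twist, then the game has a UNE.
\end{corollary}

\begin{proof}
Process the components in reverse topological order. In each of them, treat the
moves that leave it as moves to terminals labeled by the values already found, and
take a solution. The result is a consistent valuation. A trap would meet the first
processed component that it intersects in a trap of that component.
\end{proof}

\section{Complexity, memory, and chance}
\label{s-more}

\subsection{Proof of Theorem \ref{t-complexity}}

Ladders and twists are found by reachability in $D$, which has $p(p+1)$ vertices.

The proof of Proposition \ref{p-exist} is an algorithm. The order is read off $D$,
and the removal procedure of Lemma \ref{l-sol} finds either a trap or a UNE. Each
position is raised at most $p$ times. So a call on a game with $|E|$ moves does
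polynomial work and makes recursive calls with fewer outcomes and at most
$(p+1)|E|$ moves in total. This gives the stated bound.

The existence of a UNE is in NP. Given a situation and a player, fix the moves of
the others and find the terminals and dicycles reachable from each position.

Let $o$ have a twist; we use the notation of Proposition \ref{p-twist}. We reduce
from the satisfiability of circuits with OR and NOT gates, reading $x$ as false and
$y$ as true.
\begin{itemize}
\item A variable is a dicycle of two inverters, the output of each being the input
of the other. One of the two outputs carries its value.
\item A NOT gate is an inverter.
\item An OR gate is a position of player $i$ with moves to its inputs.
\end{itemize}
Let $w$ be the output position of the circuit. Add a position $t$ of player $i$ and
an inverter with input $t$. From $t$ there is a move to $w$ and a move to the output
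of this inverter.

Let $f$ come from a UNE. As in Proposition \ref{p-twist}, on the dicycle of each
variable some position has the value of its exit. By (\ref{e-inv}), the variable
gets a value in $\{x,y\}$, and the gates compute correctly. Suppose that $f(w)=x$.
If $t$ moves to $w$, then $f(t)=x$. Otherwise the same argument, applied to the
dicycle through $t$, gives $f(t)\in\{x,y\}$. In both cases
$f(t)=\max_i(x,\varphi(f(t)))=\varphi(f(t))$, which is impossible. So the circuit is
satisfied.

Conversely, a satisfying assignment, together with $f(t)=y$, extends to a consistent
valuation. Each dicycle carries both values $x$ and $y$, so there is no trap, and
Lemma \ref{l-sol} gives a UNE. \qed

\subsection{Proof of Theorem \ref{t-memory}}

Necessity is Proposition \ref{p-ladder}. Let $o$ have no ladder. A {\em cover} of a
game $\Gamma$ is a finite game with a mapping onto the positions of $\Gamma$ that
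preserves owners and labels, and takes the successors of each position bijectively to
the successors of its image. Once a preimage of each initial position is fixed, every
history lifts to the cover uniquely. So a UNE of a cover gives a subgame perfect
equilibrium of $\Gamma$ with finite memory.

We show that every $\Gamma$ has a cover with a solution. The induction is on $|A|$ and
then on the number of non-terminals that have an incoming move. If there are none,
$\Gamma$ is acyclic and has a solution. Otherwise fix one of them, $v$.

A {\em stage} with {\em input} $x\in A$ is defined like a cover, except that some
preimages of $v$, the {\em ports}, are terminals labeled $x$. A stage comes with a
solution and with a non-terminal preimage of $v$, the {\em root}, whose value is the
{\em output}. There is a stage with any given input $x$: redirect all moves entering
$v$ to a new terminal labeled $x$ and apply the induction hypothesis.

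Let $S_1,\ldots,S_m$ be stages with distinct inputs, such that the input of $S_j$ is
the output of $S_{j-1}$, cyclically. Identify the ports of $S_j$ with the root of
$S_{j-1}$. We get a cover of $\Gamma$ with a consistent valuation. If $m\ge2$, it has
no $b$-trap for any $b$. Indeed, the part of such a trap in a stage whose input is not
$b$ is empty, since otherwise it would be a trap of that stage. So the whole trap
would lie in the stage with input $b$ and would be a trap there.

Hence it is enough to find, for every $x$, a stage with input $x$ and output different
from $x$. Suppose that a stage $S$ with root $r$ has both equal to $x$. Identify its
ports with $r$, obtaining a cover $S^\circ$ with a consistent valuation $f$. If $f$ has
no trap, we are done. Otherwise, a trap $X$ must contain $r$, since $S$ has no traps.
So $X$ is an $x$-trap.

The game $S^\circ[X,L(x)]$ does not use the outcome $x$. By induction it has a cover
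with a solution $g$, whose values are in $L(x)$. Add the non-terminals of this cover to
$S$, with the moves between them. To each added position lying over $u\in X$, and for
each move $(u,w)$ of $S^\circ$ that leaves $X$, give a move to the position $w$ of $S$.

By Lemma \ref{l-exit}, $g$ and the solution of $S$ together are consistent. No move
leads from $S$ to the added part. So a trap cannot meet $S$, and a trap inside the
added part would be a trap of $g$. Take an added position over $r$ as the new root. We
obtain a stage with input $x$ and output in $L(x)$, and $x\notin L(x)$. \qed

\subsection{Positions of chance}

A {\em backgammon-like} game may also have positions of chance, and the players
maximize the expectations of payoffs $u:I\times A\to\mathbb R$. For this larger family
only the classical zero-sum case remains.

\begin{proposition}
Every backgammon-like game with payoffs $u$ and a fixed initial position has a NE in
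pure stationary strategies if and only if the vectors $u(\cdot,a)\in\mathbb R^n$,
$a\in A$, lie on a line.
\end{proposition}

\begin{proof}
Let $u(i,a)=\alpha_i+\lambda_i w(a)$. Merge the players with $\lambda_i\ge0$ into a
maximizer of $w$ and the others into a minimizer. Turn each terminal $a$ into a loop
with reward $w(a)$, and give all other positions the reward $w(c)$. A finite two-person
zero-sum stochastic game with perfect information and mean payoff has a saddle point in
pure stationary strategies \cite{LL69}. This saddle point is a NE.

If the vectors are not on a line, then for two players, say $1$ and $2$, the payoffs of
the lotteries over $A$ cover an open subset of the plane. Choose lotteries $x,y,z$ with
$z<_1y<_1x$ and $y<_2x<_2z$. Let the two players pass the play to each other, with the
exit $y$ for player $1$ and the exit $x$ for player $2$. Each pass leads to $z$ with
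probability $\varepsilon>0$, and a fair coin decides who begins.

As $\varepsilon\to0$, the situations (exit, exit), (pass, exit), (pass, pass), and
(exit, pass) result in $(x+y)/2$, $x$, $z$, and $y$. In this order they form a cycle of
strict unilateral improvements. So there is no NE for small $\varepsilon$.
\end{proof}

\section{Open ends}

For a fixed initial position, condition (iii) is sufficient for a NE but not necessary,
since every two-person chess-like game has a NE \cite{BG03}. By Corollary
\ref{c-local}, every game without a NE has a ladder or a twist in one of its strongly
connected components. We do not have an exact criterion for this case.

We have assumed strict preferences. With ties, a UNE exists whenever they can be broken
so that (iii) holds, but we have not characterized the solvable profiles.

Two algorithmic questions remain as well. Can the factor $(p+1)!$ in Theorem
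\ref{t-complexity} be replaced by a polynomial? How hard is it to decide the existence
of a UNE for a profile that has a ladder but no twist?

\section{Related results on Nash-solvability}

\subsection{Conditions on the preferences}

The closest results are the following two. Le Roux \cite{LR15} studied games on
infinite trees, where infinite plays may have different outcomes and the outcome
function is measurable in the difference hierarchy of the open sets. For finitely many
outcomes and linear preferences, he showed that a history dependent subgame perfect
equilibrium always exists exactly when the pattern $z<_i y<_i x$, $x<_k z<_k y$ is
absent. Such profiles are {\em layered}: the outcomes split into blocks that all players
rank alike, and inside a block any two preferences are equal or opposite. Bruy\`ere, Le
Roux, Pauly, and Raskin \cite[Theorem 5]{BLPR16} proved that, for layered profiles,
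prefix-independent games on finite digraphs have uniform stationary {\em weak} subgame
perfect equilibria, that is, ones that resist deviations at finitely many histories.

With $x=c$, the above pattern is a ladder with one step. The corresponding game goes
back to Solan and Vieille \cite{SV03}; see also \cite{AGH10}. For chess-like games,
Theorem \ref{t-main} gives a necessary and sufficient condition for stationary
equilibria against all deviations. It covers many profiles that are not layered, for
example the set of all single-dipped preferences on three or more terminals under (C).

Under (C), the existence of pure history dependent subgame perfect equilibria is known;
see Flesch, Kuipers, Schoenmakers, and Vrieze \cite{FKSV10}. Theorem \ref{t-memory}
shows how far (C) can be relaxed for strict preferences.

The idea of a pair digraph whose obstruction is a pair that reaches its own reverse is
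borrowed from the {\em invertible pairs} of Feder, Hell, Huang, and Rafiey
\cite{FHHR12}, who used them to characterize interval graphs. The removal procedure in
Lemma \ref{l-sol} is the usual retrograde analysis of zero-sum games
\cite{Was90,AHMS12}.

\subsection{A fixed initial position}

The example of \cite{GO14} was reduced to three players and three terminals in
\cite{BGMOV18}. A NE in pure stationary strategies from a fixed initial position exists
for two players \cite{BG03} and on symmetric digraphs \cite{BFGV24}. It also exists when
each player owns one position, and under (C) when $p\le3$ \cite{BGM25}. None of these
four assumptions guarantees a UNE, as the cycle games for the one-step ladder and for the
Condorcet cycle show.

\end{document}
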